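\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asA}{A}
\newtheorem{asB}{B}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cR{\mathcal{R}}
\def\eps{\varepsilon}
\def\dist{\mathrm{dist}}
\def\rad{\mathrm{rad}}
\def\Cov{\mathrm{Cov}}
\def\df{\mathrm{d}}

\title{Honest and adaptive confidence sets for a drift under stationarity alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct confidence sets for a deterministic drift whose coverage holds at every sample size under every strictly stationary noise, with no condition on moments, mixing or the sampling mesh. We then determine the cost of this guarantee. For designs that do not concentrate at the ends of the record, such sets can shrink at the least squares rate under all stationary noises simultaneously if and only if the regressors stay away from the solutions of the recurrences $y(k+d)=\zeta y(k)+b$. For every design and Gaussian noise, one explicit function gives upper and lower bounds on the attainable radius. For a scalar parameter, the Gauss--Markov interval itself is asymptotically attainable if and only if the estimator is asymptotically uncorrelated with most of its time shifts.

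\begin{flushleft}
{\it Keywords:} stationary processes, time-inhomogeneous drift, distribution-free inference, adaptive confidence sets, high-frequency data\\
{\it MSC2010:} {\bf 62M10}; 62G15, 60G10.
\end{flushleft}
\end{abstract}

\section{Introduction}

Many records are modelled as a deterministic trend plus dependent fluctuations. Fitting the trend is easy. Attaching an error bar is harder, because the error depends on features of the noise that a single record may not reveal.

We consider the model
\begin{equation}
X_t=Z_t+\int_0^t\mu_\xi(s)\,\df s,\qquad \mu_\xi=\xi_1\mu_1+\dots+\xi_p\mu_p, \label{true}
\end{equation}
observed at $t_k=kh_n$, $k=0,\dots,n$, with horizon $T_n=nh_n$. For stationary Gaussian $Z$, Shimizu~\cite{s26} obtains rates and normal limits for a least squares estimator based on increments. The limiting variance can depend on the whole covariance kernel, and that paper leaves confidence regions and non-Gaussian noise open. Our objective is to find out what can be inferred about $\xi$ when $Z$ is known only to be stationary.

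The standard confidence sets for dependent data are asymptotic. They use an estimated long-run variance \cite{nw87} or self-normalization \cite{kvb00,s10}, and they need a limit theorem for the noise. Hamadou et al.~\cite{h26} avoid such a theorem by adding artificial noise that dominates the estimation error, given a bound on the growth of the long-run covariance. In finite samples with Gaussian errors, P\"otscher and Preinerstorfer~\cite{pp18,pp19} determine when $F$-type tests admit critical values that are valid over a class of spectra. They show that many trend tests are severely oversized at every critical value. Exact distribution-free regression tests are available for exchangeable errors \cite{lb21,g24}. Permutation methods for stationary errors have approximate guarantees under weak dependence \cite{cwz21}.

The closest earlier work is that of Harris~\cite{h20} and Yuan and Shou~\cite{ys24}. They rank a statistic among its time shifts and obtain tests of independence that are valid whenever one series is stationary. Validity under stationarity alone is therefore a known idea. To our knowledge, it has not been determined how small a confidence set with this guarantee can be, or for which regressors it can shrink at the usual rate.

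One might expect such a set to be as wide as the worst noise requires, as happens in nonparametric regression \cite{l97}. Our main result, Theorem~\ref{thm:main}, shows that for most designs it need not be. One explicit set covers under every stationary noise and has the order of the least squares error under the noise that is actually present. That noise may have long memory or infinite variance. The theorem also identifies all obstructions: linear trends, complex exponentials, and their periodic modulations. Theorem~\ref{thm:gauss} quantifies the cost of the guarantee for an arbitrary design under Gaussian noise, and Theorem~\ref{thm:free} characterizes the scalar designs for which the cost vanishes.

Several ingredients are borrowed. The coverage proof combines time shifts with the tournament count behind the jackknife+ \cite{b21}, which Guan~\cite{g24} applies to pairs of regressions with exchangeable errors. The key step in Theorem~\ref{thm:main} is an approximate version, for a dense set of shifts, of the classical fact that finite-dimensional translation-invariant spaces consist of exponential polynomials \cite{sz91}. Its proof uses the popular difference sets of additive combinatorics \cite{tv06}.

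Section~\ref{sec:models} defines the model and the confidence set. Section~\ref{sec:results} states the theorems and works out examples. Section~\ref{sec:conclusion} discusses their limits, and Section~\ref{sec:proofs} contains the proofs.

\subsection*{Notation}
\begin{itemize}
\item Intervals of indices are subsets of $\Z$. We write $D=\{0,\dots,n\}$ and $D_x=\{k:x\le k\le n-x\}$. The cardinality of $A$ is $\#A$.
\item The shift is $(S^ux)(k)=x(k+u)$. The complex span of $V$ is $V^\C$.
\item $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$. The supremum of an empty set of nonnegative numbers is $0$.
\end{itemize}

\section{Models and Assumptions}\label{sec:models}

Index the observations by $k\in D$ and write them as
\[
X=f+Z,\qquad f\in V,
\]
where $V=V_n\subset\R^D$ is a known linear space of dimension $p+1\ge2$ that contains the constants. For \eqref{true}, it is spanned by $1$ and the vectors $(\int_0^{t_k}\mu_j)_{k\in D}$. We include the constants because the level of the noise is unknown; see also Remark~\ref{rem:centered}.

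\begin{asA}\label{as:stat}
$Z$ is the restriction to $D$ of a strictly stationary real sequence $(Z_k)_{k\in\Z}$, whose law may depend on $n$.
\end{asA}

This covers every stationary process sampled at any mesh. A confidence set $\cC=\cC(X)\subset V$ is \emph{honest at level} $\alpha\in(0,1)$ if
\[
P\bigl(f\notin\cC(f+Z)\bigr)\le\alpha\quad\text{for all $f\in V$ and all $Z$ satisfying A\ref{as:stat}}.
\]
Events involving confidence sets are assumed to be measurable.

Fix a \emph{working covariance} $\Sigma$. This is a stationary covariance function on $\Z$, possibly depending on $n$, whose matrices $\Sigma_I$ on finite intervals $I$ are invertible. Put
\[
\|x\|_I=(x_I^\top\Sigma_I^{-1}x_I)^{1/2}=\max\{q^\top x_I:q^\top\Sigma_Iq\le1\},
\qquad |x|_I=\min_c\|x-c\|_I ,
\]
where $c$ ranges over the constants. Both quantities increase with $I$. Let $\dist_I$ denote distance in $\|\cdot\|_I$. The choice $\Sigma=\mathrm{Id}$ gives ordinary least squares. We measure a confidence set by
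\[
\rad_I(\cC)=\sup_{g\in\cC}|g-f|_I .
\]
The diameter of $\cC$ is at most twice this radius, and it is at least the radius whenever $f\in\cC$.

The next two assumptions are used only to evaluate radii. Coverage never depends on them.

\begin{asA}\label{as:gauss}
$(Z_k)_{k\in\Z}$ is centered Gaussian with covariance $\Sigma$.
\end{asA}

\begin{asB}\label{as:ends}
The dimension $p$ is fixed, and
\[
\lim_{a\downarrow0}\liminf_{n\to\infty}\ \inf\{|g|_{D_{an}}:g\in V_n,\ |g|_D=1\}=1 .
\]
\end{asB}

Assumption B\ref{as:ends} says that the information is not concentrated at the ends of the record. It requires no smoothness and no convergence of the regressors.

\paragraph{Contrasts with shifted designs:}
Choose an integer $1\le\ell\le n/4$, and let $U=\{u\in\Z:0<|u|\le\ell\}$. The shifted design $S^{-u}V$ lives on $D+u$, so it can be compared with $V$ on $I_u=D\cap(D+u)$. Define
\[
\cE_u=\bigl\{g\in V:\ \dist_{I_u}(X-g,S^{-u}V)\le\dist_{I_u}(X,V)\bigr\}.
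\]
Thus $g\in\cE_u$ when the shifted design fits the residual $X-g$ at least as well as the original design does. Each $\cE_u$ is a possibly degenerate ellipsoid, computed by least squares. Our confidence set consists of the points that lie in sufficiently many of them:
\begin{equation}
\cC_\alpha=\bigl\{g\in V:\ 1+2\,\#\{u\in U:g\in\cE_u\}>\alpha(\ell+1)\bigr\}. \label{set}
\end{equation}
It is unchanged if $\Sigma$ is multiplied by a positive constant, so no noise level has to be supplied.

\section{Main Results and Examples}\label{sec:results}

\subsection{Main Theorems}

We begin with coverage.

\begin{thm}\label{thm:cover}
For every $n$, $V$, $\Sigma$ and $\ell$, the set $\cC_\alpha$ is honest at level $\alpha$.
\end{thm}

The size of $\cC_\alpha$ depends on how well the design can be told from its shifts. For $g\in V$ and $0<\beta<1$, put
\begin{align*}
\Delta_u(g)&=\dist_{I_u}(g,S^{-u}V),\\
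\rho_n(\beta)&=\inf\Bigl\{\max_{u\in A}\Delta_u(g):\ g\in V,\ |g|_D=1,\ A\subset U,\ \#A\ge\beta\ell\Bigr\}\in[0,1].
\end{align*}
Let $\widehat f_u$ minimize $\|X-g\|_{I_u}$ over $g\in V$. This is the least squares fit after $|u|$ observations are removed from one end.

\begin{thm}\label{thm:size}
Suppose A\ref{as:stat} holds, $\alpha\ell\ge2$ and $\rho:=\rho_n(\alpha/8)>0$. Then, for every $r>0$,
\[
P\bigl(\rad_D(\cC_\alpha)>r\bigr)\le\frac{32}{\alpha}\max_{u\in U}P\bigl(|\widehat f_u-f|_{I_u}>\rho^2r/6\bigr).
\]
\end{thm}

It remains to decide when $\rho_n$ stays positive, and whether another method could succeed when it does not. For $d\ge1$, let $\cR_d$ be the set of complex sequences on $\Z$ that satisfy
\[
y(k+d)=\zeta y(k)+b\quad(k\in\Z)
\]
for some $\zeta\in\C\setminus\{0\}$ and $b\in\C$. Up to constants, $\cR_1$ consists of the linear and the exponential sequences. With $\Sigma=\mathrm{Id}$, define
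\[
\gamma_n(d)=\inf\{\dist_D(y,V_n^\C):\ y\in\cR_d,\ |y|_D=1\}.
\]

\begin{thm}\label{thm:main}
Let $\Sigma=\mathrm{Id}$ and suppose B\ref{as:ends} holds. The following are equivalent.
\begin{itemize}
\item[(a)] For every $\alpha$, there are honest sets $\cC_n$ at level $\alpha$ such that $\rad_D(\cC_n)=O_P(1)$, uniformly in $f\in V_n$, when $Z$ is standard Gaussian white noise.
\item[(b)] For every $\alpha$ and all sufficiently small $\eps>0$, the set \eqref{set} with $\ell=\lfloor\eps n\rfloor$ has the following property. For every sequence of noises satisfying A\ref{as:stat} and every sequence $a_n>0$,
\[
|\widehat f_u-f|_{I_u}=O_P(a_n)\ \text{uniformly in }u\in U
\quad\Longrightarrow\quad \rad_D(\cC_\alpha)=O_P(a_n).
\]
\item[(c)] $\liminf_{n\to\infty}\gamma_n(d)>0$ for every $d\ge1$.
\end{itemize}
\end{thm}

\begin{remark}
Uniformity means uniform tightness of the laws. In (b), the admissible $\eps$ depend only on $\alpha$ and the design, and the procedure does not know $a_n$. So if any honest method achieves the least squares rate under white noise at all levels, then \eqref{set} achieves the least squares rate under every stationary noise.
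\end{remark}

Condition (c) is simple when the design has a limiting shape.

\begin{cor}\label{cor:shape}
Let $\Sigma=\mathrm{Id}$. Suppose $V_n$ has a basis $1,f_{n,1},\dots,f_{n,p}$ such that $f_{n,j}(\lfloor(n+1)s\rfloor)\to\phi_j(s)$ in $L^2(0,1)$, where $1,\phi_1,\dots,\phi_p$ are linearly independent. Then B\ref{as:ends} holds. Conditions (a)--(c) hold if and only if the complex span of $1,\phi_1,\dots,\phi_p$ contains neither $s$ nor any $e^{\lambda s}$ with $\lambda\in\C\setminus\{0\}$.
\end{cor}

We next give bounds for Gaussian noise that need no assumption on the design. Put
\[
\Phi(g)=\frac1\ell\sum_{u\in U}e^{-\Delta_u(g)^2},\qquad
R(\beta)=\sup\{|g|_{D_{2\ell}}:g\in V,\ \Phi(g)\ge\beta\}\in[0,\infty].
\]

\begin{thm}\label{thm:gauss}
Suppose A\ref{as:gauss} holds.
\begin{itemize}
\item[(i)] Let $\alpha\ell\ge2$ and $0<\delta<1$. With probability at least $1-\delta$,
\[
\rad_{D_{2\ell}}(\cC_\alpha)\le2\Lambda R(\alpha/22),\qquad
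\Lambda=\sqrt{2p}+\sqrt{2\log\{16/(\alpha\delta)\}} .
\]
If $p=1$, the bound can be replaced by $3R(\alpha\delta/4)$.
\item[(ii)] Let $\cC$ be any honest set at level $\alpha$ that uses only the observations in $D_\ell$. If $P(\rad_{D_\ell}(\cC)\le r)\ge1/2$ for all $f\in V$, then
\[
r\ge\tfrac12R(8\alpha n/\ell).
\]
\end{itemize}
\end{thm}

For $p=1$ and $\ell\asymp n$, the bounds agree up to constant factors in the radius and the level, and up to the trimming of the record. To apply (ii) to procedures that use all the data, regard the record as the trimmed part of a longer one.

Finally, we ask when honesty costs nothing to first order. Let $p=1$ and $f=c+\xi f_1$, and identify a set of values of $\xi$ with the corresponding subset of $V$. Let $\widehat\xi=\widehat\xi(X)$ be the generalized least squares estimator. Under A\ref{as:gauss} its standard deviation is $s_n=1/|f_1|_D$. The Gauss--Markov interval is $\widehat\xi\pm zs_n$, where $z$ is the standard normal $(1-\alpha/2)$-quantile. Put
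\[
G_u=\widehat\xi(S^uZ)/s_n,\qquad \Gamma_n(u)=\Cov(G_u,G_0).
\]

\begin{thm}\label{thm:free}
Let $p=1$, fix $\alpha\in(0,1)$, and suppose B\ref{as:ends} holds. There are honest sets $\cC_n$ at level $\alpha$ that satisfy, under A\ref{as:gauss} and for every true mean,
\begin{equation}
\sup_{\xi'\in\cC_n}|\xi'-\widehat\xi|\le\{z+o_P(1)\}s_n \label{efficient}
\end{equation}
if and only if
\begin{equation}
\overline\Gamma_n:=\frac1n\sum_{u=0}^{n-1}\Gamma_n(u)^2\longrightarrow0 . \label{decor}
\end{equation}
\end{thm}

\begin{remark}\label{rem:centered}
If the noise is believed to be centered, the constants may be left out of $V$, which then has dimension $p$. Theorems~\ref{thm:cover}, \ref{thm:size} and \ref{thm:gauss} hold with $\|\cdot\|_I$ in place of $|\cdot|_I$, by the same proofs. Coverage holds even if the belief is wrong.
\end{remark}

\subsection{Examples}

Unless stated otherwise, $\Sigma=\mathrm{Id}$.

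\subsubsection{Drifts observed at high frequency}

Let $h_n\to0$ and $T_n\to\infty$. We evaluate radii under any noise whose covariance kernel satisfies $\sum_j|K(jh_n)|=O(h_n^{-1})$. This includes the Gaussian, Mat\'ern and Ornstein--Uhlenbeck (OU) kernels, and the noise need not be a Gaussian process. Its covariance matrices have operator norm $O(h_n^{-1})$, so $\max_u\E|\widehat f_u-f|_{I_u}^2=O(h_n^{-1})$.

\begin{example}[Power drifts]
Let $\mu_\xi(t)=\xi(1+t)^m$ with $m>-3/2$ and $m\ne0$. Up to affine changes, the regressor is $(T_n^{-1}+k/n)^{m+1}$, or $\log(T_n^{-1}+k/n)$ if $m=-1$. By dominated convergence, Corollary~\ref{cor:shape} applies with $\phi_1(s)=s^{m+1}$ or $\log s$, and (c) holds. Since $|f_1|_D^2\asymp nT_n^{2m+2}$, the honest set for $\xi$ has radius
\[
O_P\bigl(T_n^{-m-3/2}\bigr),
\]
with no further condition on the mesh.

For $\alpha<1/4$, this order is optimal under Gaussian OU noise. In the norm defined by the OU covariance, $\|g\|_D^2\le C\{g(0)^2+\int_0^{T_n}(g^2+g'^2)\}$. Hence $|f_1|_D^2=O(T_n^{2m+3})$ in that norm, and the last assertion of Lemma~\ref{lem:lower} applies.
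\end{example}

\begin{example}[Constant and periodic drifts]\label{ex:inv}
Let $\mu_\xi=\xi$, or $\mu_\xi(t)=\xi_1\sin\omega t+\xi_2\cos\omega t$. Then $V$ is sampled from the translation-invariant space $E=\mathrm{span}(1,t)$ or $E=\mathrm{span}(1,\cos\omega t,\sin\omega t)$. Apply Lemma~\ref{lem:lower}(ii) with a large $y\in E$, $g_u=S^uy$ and a long interval $L$. It shows that, for $\alpha<1/4$, no honest set has a median radius bounded uniformly in $f$, under any noise as in A\ref{as:gauss}.

The conclusion changes for centered noise, which is the setting of \cite{s26}. Following Remark~\ref{rem:centered}, take $V=\{g\in E:g(0)=0\}$ and $\ell=\lfloor n/4\rfloor$. Then $S^{-u}V=\{g\in E:g(uh_n)=0\}$, so $\Delta_u(g)\asymp\sqrt n\,|g(uh_n)|$. A normalized element of $E$ is close to zero only on a uniformly small proportion of the time range. Hence $\liminf\rho_n(\beta)>0$, and Theorem~\ref{thm:size} gives the radii $O_P(T_n^{-3/2})$ and $O_P(T_n^{-1/2})$, respectively.
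\end{example}

Table~\ref{tab} compares these radii with the rates in \cite{s26}. The faster rates come from fitting levels instead of increments. The point here is that they survive the requirement of coverage under every stationary noise.

\begin{table}[htbp]
\centering\small
\caption{Orders for $\xi$ under the Gaussian and OU kernels. An asterisk marks a case that needs centered noise for the radius, though not for coverage.}\label{tab}
\begin{tabular}{lll}
\hline
Drift & Error of the increment estimator & Radius of the honest set\\
\hline
$0<m\le1$ & $T_n^{-m-1}$ & $T_n^{-m-3/2}$\\
$m=0$ & $T_n^{-1}$ & $T_n^{-3/2}$ (*)\\
$-1/2<m<0$ & $T_n^{-2m-1}$ & $T_n^{-m-3/2}$\\
$m=-1/2$ & $1/\log T_n$ & $T_n^{-1}$\\
$-3/2<m<-1/2$ & Inconsistent & $T_n^{-m-3/2}$\\
Sine and cosine & $T_n^{-1/2}$ & $T_n^{-1/2}$ (*)\\
\hline
\end{tabular}
\end{table}

\subsubsection{The cost of honesty}

\begin{example}[A level shift at a known time]
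Let $f_1(k)=1\{k>n/2\}$ and $\ell=\lfloor n/8\rfloor$. Direct calculation gives $\Delta_u(f_1)^2\asymp|u|$. Hence $\Phi(\xi f_1)\le C/(n\xi^2)$, with a matching lower bound for $1/\ell\le\xi^2\le1$. It follows that $R(\beta)\asymp\beta^{-1/2}$ for $C/n\le\beta\le c$. By Theorem~\ref{thm:gauss}, the smallest median radius for $\xi$ under standard Gaussian white noise has the exact order
\[
(\alpha n)^{-1/2},\qquad C'/n\le\alpha\le c',
\]
for absolute constants $C',c'>0$. With a known noise law the order is $\{\log(1/\alpha)/n\}^{1/2}$.

For fixed $\alpha$, Theorem~\ref{thm:size} shows that the same set has radius $O_P(n^{H-1})$ under fractional Gaussian noise with Hurst index $H$. Under independent symmetric $\kappa$-stable noise the radius is $O_P(n^{1/\kappa-1})$.
\end{example}

\begin{example}[Designs for which honesty is free]
Let $\varphi$ be the centered regressor, scaled to unit norm, and let $M_n=\sup_\lambda|\sum_k\varphi(k)e^{ik\lambda}|^2$. Under white noise, Parseval's identity and Bernstein's inequality give
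\[
cM_n^2/n\le\sum_{u\in\Z}\Gamma_n(u)^2\le M_n .
\]
So \eqref{decor} is equivalent to $M_n=o(n)$: the regressor must be asymptotically uncorrelated with all sinusoids. This condition and B\ref{as:ends} hold for a pulse of length $o(n)$ in the middle of the record. By Weyl's inequality they also hold for the chirp $\sin(\theta k^2)$ with $\theta/\pi$ irrational.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

A stationary noise can imitate any shape, but it cannot favour a particular position in time. Honest inference about a drift therefore rests on how well the data fix that position. Linear trends and exponentials are reproduced by every shift, and their periodic modulations by one shift in $d$. Theorem~\ref{thm:main} shows that, under B\ref{as:ends}, nothing else prevents honest inference at the least squares rate.

\paragraph{Future work.}
We have treated linear drift families only. The asymptotic theorems exclude designs whose information sits at an end of the record, such as the power drift with $m=-3/2$. The constants are not optimized, and we do not know the best constant when \eqref{decor} fails. Theorems~\ref{thm:gauss} and \ref{thm:free} evaluate the radius when the working covariance is correct. For heavy-tailed noise, least squares is not the best benchmark. The proof of Theorem~\ref{thm:cover} allows any criterion of fit that commutes with shifts, so robust criteria are a natural next step.

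\section{Proofs}\label{sec:proofs}

We use repeatedly that, when $\alpha\ell\ge2$, each point of $\cC_\alpha$ lies in at least $\alpha\ell/4$ of the sets $\cE_u$.

\subsection{Proof of Theorem~\ref{thm:cover}}

For integers $i,j$ with $0<|i-j|\le\ell$, say that $i$ \emph{beats} $j$ if
\[
\dist_I(Z,S^{-i}V)<\dist_I(Z,S^{-j}V),\qquad I=(D+i)\cap(D+j).
\]
Let $L_i$ count the $j$ with $0<|i-j|\le\ell$ that $i$ does not beat. It is a fixed function of $S^iZ$, so its law does not depend on $i$. Since $\dist_{I_u}(X,V)=\dist_{I_u}(Z,V)$, we have $f\in\cE_u$ exactly when $0$ does not beat $u$. Hence $f\notin\cC_\alpha$ exactly when $1+2L_0\le\alpha(\ell+1)$.

Let $A=\{0\le i\le\ell:1+2L_i\le\alpha(\ell+1)\}$ and $N=\#A$. Two indices cannot beat each other, so
\[
\frac{N(N-1)}2\le\sum_{i\in A}L_i\le N\,\frac{\alpha(\ell+1)-1}2 .
\]
Thus $N\le\alpha(\ell+1)$. Since $\E N=(\ell+1)P(f\notin\cC_\alpha)$, the theorem follows. \qed

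\subsection{Proof of Theorem~\ref{thm:size}}

Suppose $f-g\in\cC_\alpha$ and $x=|g|_D>r$. By the definition of $\rho$, fewer than $\alpha\ell/8$ shifts have $\Delta_u(g)<\rho x$. By Lemma~\ref{lem:det}, at least $\alpha\ell/8$ shifts therefore satisfy
\[
\rho^2x^2\le2xe_u+e_u^2 .
\]
Considering $e_u\ge x$ and $e_u<x$ separately, we find $e_u\ge\rho^2x/3$ for these shifts. Markov's inequality gives
\[
P\bigl(\rad_D(\cC_\alpha)>r\bigr)\le\frac8{\alpha\ell}\sum_{u\in U}P(e_u>\rho^2r/3).
\]
The first summand of $e_u$ equals $|\widehat f_u-f|_{I_u}$. By stationarity and $I_u-u=I_{-u}$, the second has the law of $|\widehat f_{-u}-f|_{I_{-u}}$. A union bound and $\#U=2\ell$ finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

Write $J_a=D_{an}$ and
\[
\psi(a)=\limsup_{n\to\infty}\ \sup\{\|g\|_{D\setminus J_a}:g\in V_n^\C,\ \|g\|_D=1\}.
\]
Splitting $g$ into its mean and its centered part shows that B\ref{as:ends} implies $\psi(a)\to0$ as $a\downarrow0$. Fix $0<a_0<1/8$ with $\psi(3a_0)<1/2$. For large $n$,
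\begin{equation}
\|g\|_{J_{3a_0}}\ge\tfrac12\|g\|_D,\qquad |g|_{J_{3a_0}}\ge\tfrac12|g|_D\qquad(g\in V_n^\C). \label{restrict}
\end{equation}

The implication (c)$\Rightarrow$(b) follows from Theorem~\ref{thm:size} and Lemma~\ref{lem:inverse}. For (b)$\Rightarrow$(a), note that $\E|\widehat f_u-f|_{I_u}^2\le p$ under white noise, and that $\cC_\alpha-f$ does not depend on $f$.

Suppose now that (c) fails for some $d$. Along a subsequence there are $y\in\cR_d$, $e\in V_n^\C$ and positive $\eta_n\to0$ with $|y|_D=1$ and $\|y-e\|_D\le\eta_n$. For $t\in d\Z\cap[0,a_0n]$ we have $S^ty=\zeta_ty+b_t$ with scalars $\zeta_t,b_t$. By \eqref{restrict}, both $|y|_{J_{2a_0}}$ and $|S^ty|_{J_{2a_0}}$ lie in $[1/3,1]$ for large $n$. Hence $1/3\le|\zeta_t|\le3$, and $e_t=\zeta_te+b_t\in V_n^\C$ satisfies
\[
\|S^ty-e_t\|_D\le3\eta_n,\qquad |e_t|_D\ge1/4 .
\]
After multiplying $y$ and $e$ by $i$ if necessary, $|\mathrm{Re}\,e_t|_D>1/6$ for at least $a_0n/(2d)$ values of $t$.

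Let $\cC_n$ be as in (a), and put $r=1/(18\eta_n)\to\infty$. For large $n$, Lemma~\ref{lem:lower}(ii) applies with $I=D$, $L=[0,2n)$, the vector $\mathrm{Re}\,y/(3\eta_n)$, and $g_t=\mathrm{Re}\,e_t/(3\eta_n)$. It gives
\[
\frac{a_0n}{2d}\exp(-1)\le8\alpha n .
\]
This is false for small $\alpha$, so (a) fails. \qed

\subsection{Proof of Corollary~\ref{cor:shape}}

Convergence in $L^2$ and linear independence give B\ref{as:ends}. If the limiting span contains $s$ or $e^{\lambda s}$, the samples of that function lie in $\cR_1$, and $\gamma_n(1)\to0$.

Conversely, suppose $\gamma_n(d)\to0$ along a subsequence. Along a further subsequence, suitably normalized $y_n\in\cR_d$ converge as step functions in $L^2(0,1)$ to a nonconstant $\phi$ in the limiting span. Take any $\tau>0$ small enough that $\phi$ is nonconstant on $(0,1-\tau)$. Given $0<t<\tau$, choose multiples $u_n$ of $d$ with $u_n/n\to t$. Since $S^{u_n}y_n\in\mathrm{span}(1,y_n)$, we get $\phi(\cdot+t)\in\mathrm{span}(1,\phi)$ on $(0,1-\tau)$. Taking difference quotients shows that the distributional derivative $\phi'$ lies in the same span. Hence $\phi$ has the form $as+c$ or $ae^{\lambda s}+c$ on $(0,1-\tau)$. Let $\tau\downarrow0$. \qed

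\subsection{Proof of Theorem~\ref{thm:gauss}}

(i) The variable $\chi_u$ of Lemma~\ref{lem:det} is the norm of a standard Gaussian vector of dimension at most $2p$. Gaussian concentration gives $P(\chi_u>\Lambda)\le\alpha\delta/16$. By Markov's inequality, with probability at least $1-\delta$, at most $\alpha\ell/8$ shifts have $\chi_u>\Lambda$.

On this event, $f-g\in\cC_\alpha$ implies $\Delta_u(g)\le2\Lambda$ for at least $\alpha\ell/8$ shifts. Then $\Phi(g/(2\Lambda))\ge\alpha/(8e)>\alpha/22$, which proves the first bound.

Let $p=1$, so that $P(\chi_u\ge x)\le e^{-x^2/2}$. We may assume that $|\cdot|_{D_{2\ell}}$ does not vanish on $V$. For $r>3R(\alpha\delta/4)$, choose $g_0\in V$ with $|g_0|_{D_{2\ell}}=r$. Every $g\in V$ with a larger seminorm equals $\lambda g_0+c$ with $|\lambda|>1$. So if the radius exceeds $r$, then $\Delta_u(g_0)\le2\chi_u$ for at least $\alpha\ell/4$ shifts. This has probability at most
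\[
\frac4{\alpha\ell}\sum_{u\in U}e^{-\Delta_u(g_0)^2/8}\le\frac4\alpha\Phi(g_0/3)<\delta .
\]
Now let $r\downarrow3R(\alpha\delta/4)$.

(ii) Let $g\in V$ with $|g|_{D_{2\ell}}>2r$, and put $A=\{u\in U:\Delta_u(g)\le r\}$. Since $D_\ell\subset I_{-u}$, for each $u\in A$ there is $g_u\in V$ with $\|S^ug-g_u\|_{D_\ell}\le\Delta_u(g)$. Then
\[
|g_u|_{D_\ell}\ge|g|_{D_\ell+u}-r\ge|g|_{D_{2\ell}}-r>r .
\]
Apply both assertions of Lemma~\ref{lem:lower}(ii) with $I=D_\ell$, $L=D$ and $y=g$. As $4\le4\ell\le n$,
\[
\ell\,\Phi(g)\le4\alpha(n+1)+2\ell e^{-r^2}\le4\alpha(n+1)+8\alpha\ell<8\alpha n .
\]
Hence $R(8\alpha n/\ell)\le2r$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Under A\ref{as:gauss}, put $\varphi(k)=\Cov(Z_k,G_0)$ for $k\in\Z$. On $D$ it equals $s_nf_1$ plus a constant. For every linear functional $Q$ of finitely many coordinates,
\begin{equation}
Q(S^u\varphi)=\Cov\bigl(Q(S^uZ),G_0\bigr). \label{repr}
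\end{equation}
In particular, $\|S^u\varphi\|_D\le1$ and $\widehat\xi(S^u\varphi)/s_n=\Gamma_n(u)$ for all $u\in\Z$.

\medskip\noindent\underline{Sufficiency.}
Take $\ell=\lceil n\overline\Gamma_n^{1/2}\rceil$. Since $1/n\le\overline\Gamma_n\to0$, we have $\ell\to\infty$, $\ell/n\to0$ and $\ell^{-1}\sum_{|u|\le\ell}\Gamma_n(u)^2\to0$.

Let $Q$ be the generalized least squares estimator of $\xi$ on $D_\ell$, divided by its standard deviation under A\ref{as:gauss}. It annihilates constants, and $\kappa_n:=Q(\varphi)=|\varphi|_{D_\ell}\to1$ by B\ref{as:ends}. By \eqref{repr} and stationarity,
\begin{equation}
\E\{Q(S^uZ)-G_u\}^2=2(1-\kappa_n)\to0,\qquad
\frac1\ell\sum_{|u|\le\ell}Q(S^u\varphi)^2\to0 . \label{close}
\end{equation}
The second limit uses $|Q(S^u\varphi)-\Gamma_n(u)|^2\le2(1-\kappa_n)$.

Fix $\eta>0$, and choose $\alpha_1$ with $P(|G_0|>z+\eta)<\alpha_1<\alpha$. For a candidate $\xi'$, put
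\[
Y=X-\xi'f_1,\qquad B_u=1\{|Q(S^uY)|>z+2\eta\}.
\]
The values $B_0,\dots,B_\ell$ are observable. Reject $\xi'$ if $B_0=1$ and $\sum_{u=0}^\ell B_u\le\alpha_1(\ell+1)$. Let $\cC_n$ consist of the unrejected candidates in $\cC_{\alpha-\alpha_1}$.

We first check honesty, by the covering argument familiar from the maximal ergodic theorem. At the true $\xi$, under any noise satisfying A\ref{as:stat}, $(B_u)$ extends to a stationary sequence. Mark $j$ if $B_j=1$ and $\sum_{u=j}^{j+\ell}B_u\le\alpha_1(\ell+1)$. Cover the marks in $[1,N]$ from left to right by disjoint intervals $[j,j+\ell]$ that start at marks. Each interval contains at most $\alpha_1(\ell+1)$ marks, so $[1,N]$ contains at most $\alpha_1(N+\ell)$. Take expectations and let $N\to\infty$. The true value is rejected with probability at most $\alpha_1$, and Theorem~\ref{thm:cover} shows that $\cC_n$ is honest at level $\alpha$.

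We now bound its size under A\ref{as:gauss}. By \eqref{close}, all but $o(\ell)$ shifts $u\in U$ satisfy $|Q(S^{\pm u}\varphi)|\le1/4$. For such a shift, let $w=\varphi-\lambda S^{-u}\varphi-c$. Then
\[
Q(w)=\kappa_n-\lambda Q(S^{-u}\varphi),\qquad Q(S^uw)=Q(S^u\varphi)-\lambda\kappa_n .
\]
Both are bounded in absolute value by $\|w\|_{I_u}$, because $D_\ell$ and $D_\ell+u$ lie in $I_u$. Once $\kappa_n\ge3/4$, the first has absolute value at least $1/2$ if $|\lambda|\le1$, and the second does if $|\lambda|>1$. Hence $\Delta_u(\varphi)\ge1/2$, and $\rho_n(\beta)\ge1/2$ eventually for each $\beta$. Theorem~\ref{thm:size} gives $\sup_{\xi'\in\cC_n}|\xi'-\xi|=O_P(s_n)$.

It therefore suffices to treat $|\xi'-\xi|\le Ms_n$ with $M$ fixed. For all these candidates,
\[
|Q(S^uY)-G_u|\le|Q(S^uZ)-G_u|+M|Q(S^u\varphi)| .
\]
By \eqref{close}, the right side exceeds $\eta$ for only $o_P(\ell)$ shifts $0\le u\le\ell$. Gebelein's inequality \cite{g41} states that functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. With Chebyshev's inequality it gives
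\[
\frac1{\ell+1}\sum_{u=0}^\ell1\{|G_u|>z+\eta\}\longrightarrow P(|G_0|>z+\eta)<\alpha_1
\]
in probability. So, with probability tending to one, every such candidate with $B_0=1$ is rejected.

Finally, $Q(Y)=(\widehat\xi-\xi')/s_n+o_P(1)$ uniformly over these candidates. Thus $\cC_n$ lies within $(z+3\eta)s_n$ of $\widehat\xi$ with probability tending to one, and this probability does not depend on $f$. Letting $\eta\downarrow0$ sufficiently slowly proves \eqref{efficient}.

\medskip\noindent\underline{Necessity.}
Suppose honest sets satisfy \eqref{efficient} at $f=0$, while $\overline\Gamma_n\ge b>0$ along a subsequence. The function $\pi(x)=P(|G_0+x|>z)$ is even and increases with $|x|$. Differentiation shows that $\pi(x)\ge\alpha+c_\alpha x^2$ for $|x|\le1$, with $c_\alpha>0$.

Fix an integer $N$. Take independent symmetric signs $\sigma_j$, independent of $Z$, and put $y=\sum_{j=0}^{N-1}\sigma_jS^{-jn}\varphi$. Then $\|S^uy\|_D\le N$. By Cauchy--Schwarz, an event of probability $\theta$ under $\mathcal N(0,\Sigma_D)$ has probability at most $e^{N^2/2}\theta^{1/2}$ under $\mathcal N(S^uy,\Sigma_D)$. Hence \eqref{efficient} gives, uniformly in $u$ and the signs,
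\[
P\bigl(0\notin\cC_n(S^u(y+Z))\mid\sigma\bigr)\ge\pi\Bigl(\sum_j\sigma_j\Gamma_n(u-jn)\Bigr)-o(1).
\]
Write $u=j_0n+v$ with $0\le j_0<N$ and $0\le v<n$. For at least one value of $\sigma_{j_0}$, the sum has absolute value at least $|\Gamma_n(v)|$. The unconditional probability is thus at least $\alpha+c_\alpha\Gamma_n(v)^2/2-o(1)$. Lemma~\ref{lem:lower}(i), with $L=[0,(N+1)n)$, now gives
\[
N(\alpha+c_\alpha b/2)\le(N+1)\alpha .
\]
This is false for large $N$. \qed

\subsection{Auxiliary lemmas}

\begin{lem}\label{lem:det}
Fix $u\in U$. Work in $\R^{I_u}$ modulo constants, with the Hilbert norm $|\cdot|=|\cdot|_{I_u}$. Let $\Pi$, $\Pi'$ and $\Pi''$ be the orthogonal projections onto $V$, $S^{-u}V$ and their sum. Put $e_u=|\Pi Z|+|\Pi'Z|$ and $\chi_u=|\Pi''Z|$. If $g\in V$ and $f-g\in\cE_u$, then
\[
\Delta_u(g)\le2\chi_u,\qquad \Delta_u(g)^2\le2|g|_D\,e_u+e_u^2 .
\]
\end{lem}

\begin{proof}
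The hypothesis says that $|(1-\Pi')(Z+g)|^2\le|(1-\Pi)Z|^2$. The component $(1-\Pi'')Z$ contributes equally to both sides. Removing it gives $|(1-\Pi')(\Pi''Z+g)|\le\chi_u$, and the first bound follows from the triangle inequality. Expanding the squares instead gives
\[
\Delta_u(g)^2\le-2\langle g,\Pi Z\rangle+2\langle g,\Pi'Z\rangle+|\Pi'Z|^2-|\Pi Z|^2 ,
\]
which implies the second.
\end{proof}

\begin{lem}\label{lem:lower}
Let $\cC$ be honest at level $\alpha$ and use only the observations in an interval $I\subset D$. Let $L$ be a finite interval, and let $A$ be a set of integers $u$ with $I+u\subset L$.
\begin{itemize}
\item[(i)] Every random vector $Y\in\R^L$ satisfies $\sum_{u\in A}P(0\notin\cC(S^uY))\le\alpha\,\#L$.
\item[(ii)] Suppose that, under A\ref{as:gauss}, $P(\rad_I(\cC)\le r)\ge1/2$ for all $f\in V$. If $y\in\R^L$, and $g_u\in V$ satisfies $|g_u|_I>r$ for each $u\in A$, then
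\[
\sum_{u\in A}\exp\bigl(-\|S^uy-g_u\|_I^2\bigr)\le4\alpha\,\#L .
\]
Moreover, $e^{-r^2}\le4\alpha$ unless $|\cdot|_I$ vanishes on $V$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Extend $Y$ to $\Z$ with period $\#L$, and shift it by an independent uniform residue modulo $\#L$. The result is stationary, and the elements of $A$ are distinct residues. Apply honesty to this noise with $f=0$.

(ii) The event $\{0\notin\cC\}$ has probability at least $1/2$ under $\mathcal N(g_u,\Sigma_I)$. The likelihood ratio of this law with respect to $\mathcal N(x,\Sigma_I)$ has second moment $\exp(\|x-g_u\|_I^2)$. By Cauchy--Schwarz, the event has probability at least $\frac14\exp(-\|x-g_u\|_I^2)$ under $\mathcal N(x,\Sigma_I)$. Take $x=S^uy$ and apply (i) with $Y=y+Z$.

For the last assertion, use the same inequality with $x=0$ and with elements $g\in V$ such that $\|g\|_I=|g|_I\downarrow r$. Then apply honesty to the Gaussian noise itself.
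\end{proof}

\begin{lem}\label{lem:inverse}
Let $\Sigma=\mathrm{Id}$, and suppose B\ref{as:ends} and condition (c) of Theorem~\ref{thm:main} hold. Then, for every $\beta\in(0,1)$ and all sufficiently small $\eps>0$, the choice $\ell=\lfloor\eps n\rfloor$ gives $\liminf_n\rho_n(\beta)>0$.
\end{lem}

\begin{proof}
We use $J_a$, $\psi$, $a_0$ and \eqref{restrict} from Section~\ref{proof:main}. Define
\[
\beta_p=\beta,\quad \beta_{q-1}=\beta_q^2/10,\quad k_0=\lceil65/\beta_0\rceil,\quad a_1=(2k_0+1)\eps,\quad a=a_1+\eps .
\]
Take $\eps$ so small that $a\le a_0/2$, and suppose $\liminf\rho_n(\beta)=0$. We shall show that
\begin{equation}
\min_{d\le10/\beta_0}\ \liminf_{n\to\infty}\gamma_n(d)\le C\sqrt{a/a_0}+2\psi(a) \label{goal}
\end{equation}
with an absolute constant $C$. The left side is positive and independent of $\eps$, while the right side tends to zero with $\eps$. This will prove the lemma.

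From now on $\eps$ is fixed. We pass to subsequences freely and suppress $n$. We write $x\approx x'$ on $J$ if $\|x-x'\|_J\to0$. All such limits are uniform over the shifts and the bounded vectors involved.

\medskip\noindent\underline{Step 1: a subspace preserved by many shifts.}
Since $\Delta_u(g)=\dist_{I_{-u}}(S^ug,V)$ and $J_\eps\subset I_{-u}$, there is $g\in V$ with $\|g\|_D=|g|_D=1$ for which the following holds with $q=p$. Along a subsequence, there are a subspace $E\subset V$ of dimension $q+1$ containing the constants and a set $A\subset[-\ell,\ell]$ such that
\[
\#A\ge\beta_q\ell,\qquad \max_{u\in A}\dist_{J_\eps}(S^ug,E)\to0 .
\]
Take the least $q\ge0$ for which this holds along some subsequence, and fix that subsequence. By \eqref{restrict}, $|S^ug|_{J_\eps}\ge1/2$, so $q\ge1$. For $u\in A$, choose $g_u\in E$ with $g_u\approx S^ug$ on $J_\eps$.

Let $B=\{t:\#(A\cap(A-t))\ge\beta_{q-1}\ell\}$. This is a symmetric subset of $[-2\ell,2\ell]$ containing $0$. From
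\[
(\#A)^2=\sum_t\#(A\cap(A-t))\le\#B\,\#A+5\beta_{q-1}\ell^2\le\#B\,\#A+\tfrac12(\#A)^2
\]
we get $\#B\ge\beta_0\ell/2$. We claim that
\begin{equation}
\dist_{J_{3\eps}}(S^te,E)\to0\qquad(t\in B,\ e\in E,\ \|e\|_D\le1). \label{popular}
\end{equation}

Let $F_te$ be the residual of $S^te$ after projection onto $E$ on $J_{3\eps}$. If \eqref{popular} fails, then along a subsequence some $t\in B$ has $\|F_t\|\ge c>0$. Let $E'$ be the orthogonal complement in $E$ of a leading right singular vector of $F_t$. Then $\dist_D(e,E')\le\|F_te\|/c$ for all $e\in E$. In particular, $E'$ contains the constants.

For $u\in A\cap(A-t)$,
\[
S^tg_u\approx S^{t+u}g\approx g_{t+u}\quad\text{on }J_{3\eps}.
\]
So $F_tg_u\to0$, and $\dist_{J_\eps}(S^ug,E')\to0$ for at least $\beta_{q-1}\ell$ shifts. This contradicts the minimality of $q$ and proves \eqref{popular}.

\medskip\noindent\underline{Step 2: a full progression of shifts.}
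Let $d=\gcd B$ and $b=\max B$. For large $n$, the set $B$ has at least $\beta_0\ell/5$ positive elements, and they are distinct modulo $b$. Hence $b/d\ge\beta_0\ell/5$ and $d\le10/\beta_0$. We may assume that $d$ does not depend on $n$.

The Cayley graph of $d\Z/b\Z$ with generators $B$ is connected and has at most $2\ell$ vertices. Each closed neighbourhood has at least $\beta_0\ell/5$ vertices. Along a geodesic, the neighbourhoods of every third vertex are disjoint, so the diameter is at most $30/\beta_0$.

Every $t\in d\Z$ with $|t|\le\ell$ is therefore a sum of at most $30/\beta_0$ elements of $B$ plus $jb$, where $|j|\le35/\beta_0$. So it is a sum of at most $k_0$ elements of $B$. Apply \eqref{popular} once for each summand. Each further application shortens the window by $2\eps n$ at both ends, and \eqref{restrict} keeps the approximating elements of $E$ bounded. We obtain
\begin{equation}
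\dist_{J_{a_1}}(S^te,E^\C)\to0\qquad(t\in d\Z,\ |t|\le\ell,\ e\in E^\C\text{ bounded}). \label{progression}
\end{equation}

\medskip\noindent\underline{Step 3: an exact recurrence.}
Let $N=d\lfloor\ell/d\rfloor$, and let $\mathbf 1$ be the constant sequence $(n+1)^{-1/2}$. Map $e\in E^\C$ to the least squares fit in $E^\C$ of $S^Ne$ on $J_{a_1}$. This linear map fixes $\mathbf 1$ and has norm at most $2$, by \eqref{restrict}. Take an eigenvector of the induced map modulo constants. By \eqref{progression}, we obtain $v\in E^\C$ with $\|v\|_D=|v|_D=1$ and bounded scalars $\theta,c$ such that
\[
S^Nv\approx\theta v+c\mathbf 1\quad\text{on }J_{a_1}.
\]
Pass to a subsequence and replace $\theta$ and $c$ by their limits. By \eqref{restrict}, $|\theta|\ge1/2$. If $\theta\ne1$, add a constant to $v$ so that $c=0$.

Let $w$ be the sequence on $\Z$ that agrees with $v$ on the first $N$ points of $J_{a_1}$ and satisfies $S^Nw=\theta w+c\mathbf 1$ exactly. The window $J_{a_1}$ is covered by a bounded number of blocks of length $N$, so $w\approx v$ on $J_{a_1}$. If $\theta=1$ and $c=0$, subtract the same constant from $v$ and $w$ so that $w$ has mean zero over a period. With $\mathcal T=\{0,d,\dots,N-d\}$, \eqref{progression} gives
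\begin{equation}
\max_{t\in\mathcal T}\dist_{J_a}(S^tw,E^\C)\to0 . \label{orbit}
\end{equation}
Fix a block $H$ of length $N$ such that $H$ and $H+N$ lie in $J_a$. Every sequence $y$ satisfies
\begin{equation}
\|S^Ny-y\|_H\le2|y|_{J_a}. \label{nonconst}
\end{equation}
We now find $y\in\cR_d$ such that $\dist_{J_a}(y,E^\C)\to0$ and $|y|_{J_a}$ is bounded away from zero.

Suppose first that $c\ne0$, so that $\theta=1$. Let $y$ be the average of $S^tw$ over $t\in\mathcal T$. Then $S^dy=y+(d/N)c\mathbf 1$, so $y\in\cR_d$ and $S^Ny-y=c\mathbf 1$. The two required properties follow from \eqref{orbit} and \eqref{nonconst}.

Suppose next that $c=0$. For each root $\zeta$ of $\zeta^{N/d}=\theta$, put
\[
w_\zeta=\frac dN\sum_{t\in\mathcal T}\zeta^{-t/d}S^tw .
\]
Then $w=\sum_\zeta w_\zeta$ and $S^dw_\zeta=\zeta w_\zeta$. By \eqref{orbit}, $\dist_{J_a}(w_\zeta,E^\C)\to0$ uniformly in $\zeta$. To see that some $w_\zeta$ is not small, use the norm
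\[
\|x\|_*^2=\sum_{k\in H}|\theta|^{-2(k-\min H)/N}|x(k)|^2 ,
\]
which is uniformly equivalent to $\|\cdot\|_H$. On the space $\{x:S^Nx=\theta x\}$, the operator $|\theta|^{-d/N}S^d$ is unitary for this norm. Hence the $w_\zeta$ are orthogonal. Parseval's identity in $t$ and Bessel's inequality give
\begin{align*}
\frac dN\sum_{t\in\mathcal T}|\theta|^{-2t/N}\dist_*(S^tw,E^\C)^2
&=\sum_\zeta\dist_*(w_\zeta,E^\C)^2\\
&\ge\|w\|_*^2-(p+1)\max_\zeta\|w_\zeta\|_*^2 .
\end{align*}
The left side tends to zero. Also $\|w\|_*$ is bounded away from zero, because $\|w\|_{J_{a_1}}\ge1/2-o(1)$ and $S^Nw=\theta w$. So some $y=w_\zeta$ has $\|y\|_H$ bounded away from zero. If $\theta\ne1$, the same is true of $|y|_{J_a}$, by \eqref{nonconst}. If $\theta=1$, then $y$ has mean zero on $H$, so $|y|_{J_a}\ge\|y\|_H$.

\medskip\noindent\underline{Step 4: the ends of the record.}
The class $\cR_d$ is closed under scalar multiplication and addition of constants. We may therefore assume $\|y\|_{J_a}=|y|_{J_a}=1$ and $y\approx e$ on $J_a$ for some $e\in V^\C$. By \eqref{restrict}, $\|e\|_D\le2+o(1)$ and $|y|_{J_{2a_0}}\ge1/3$.

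For $t\in d\Z$ with $|t|\le a_0n$, write $S^ty=\zeta_ty+b_t\mathbf 1$. Since $\|S^ty\|_{J_{2a_0}}\le1$, we get $|\zeta_t|\le3$ and then $|b_t|\le8$.

Let $O$ be either of the two intervals forming $D\setminus J_a$. For large $n$, we can choose at least $a_0/(4a)$ of these shifts $t$ so that the intervals $O-t$ are disjoint and lie in $J_a$. One of them has $\|y\|_{O-t}^2\le4a/a_0$. For that shift,
\[
\|y\|_O=\|S^ty\|_{O-t}\le3\|y\|_{O-t}+8\|\mathbf 1\|_O\le C\sqrt{a/a_0}.
\]
Consequently $\|y-e\|_D\le C\sqrt{a/a_0}+2\psi(a)+o(1)$, while $|y|_D\ge1$. This proves \eqref{goal}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{b21} Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. {\it Ann. Statist.} {\bf 49}, 486--507.
\bibitem{cwz21} Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2021). An exact and robust conformal inference method for counterfactual and synthetic controls. {\it J. Amer. Statist. Assoc.} {\bf 116}, 1849--1864.
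\bibitem{g41} Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Z. Angew. Math. Mech.} {\bf 21}, 364--379.
\bibitem{g24} Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. {\it Ann. Statist.} {\bf 52}, 2059--2080.
\bibitem{h26} Hamadou, M.-A., Longla, M., Muia, M. N. and Hasan, M. (2026). Random weighting inference for linear regression under serial dependence of unknown form. arXiv:2605.20634.
\bibitem{h20} Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.
\bibitem{kvb00} Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. {\it Econometrica} {\bf 68}, 695--714.
\bibitem{lb21} Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. {\it Biometrika} {\bf 108}, 397--412.
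\bibitem{l97} Low, M. G. (1997). On nonparametric confidence intervals. {\it Ann. Statist.} {\bf 25}, 2547--2554.
\bibitem{nw87} Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. {\it Econometrica} {\bf 55}, 703--708.
\bibitem{pp18} P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. {\it J. Econometrics} {\bf 207}, 406--431.
\bibitem{pp19} P\"otscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. {\it Electron. J. Statist.} {\bf 13}, 3893--3942.
\bibitem{s10} Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. {\it J. R. Stat. Soc. B} {\bf 72}, 343--366.
\bibitem{s26} Shimizu, Y. (2026). Local increment inference for time-inhomogeneous drift in Gaussian processes. arXiv:2606.05681.
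\bibitem{sz91} Sz\'ekelyhidi, L. (1991). {\it Convolution Type Functional Equations on Topological Abelian Groups}. World Scientific.
\bibitem{tv06} Tao, T. and Vu, V. H. (2006). {\it Additive Combinatorics}. Cambridge University Press.
\bibitem{ys24} Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. {\it PLoS Biol.} {\bf 22}, e3002758.
\end{thebibliography}

\end{document}
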